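# Mini-Batch Noise Counts: Sharp Information Leakage and Generalization Bounds for Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2021) bound the leave-one-out Rényi divergence of Stochastic Gradient Langevin Dynamics (SGLD) by $\lambda L^2n^{-2}\sum_t\alpha_t$ and derive generalization bounds from it. That analysis uses only the injected Gaussian noise to hide the gradient of an example. We prove that the sampling noise of the other examples hides it as well as Gaussian noise of the same covariance, in every dimension and without convexity or smoothness. This replaces $L^2$ by a ridge leverage score, which is never larger and can be smaller by a factor almost as large as the batch size. We give a matching lower bound for every dataset and find the sharp noise threshold for the phenomenon. The resulting generalization bound depends on the effective dimension of the gradients.

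## 1 Introduction

How much a training algorithm reveals about one example controls both its privacy and its generalization error. For SGLD on non-convex losses, this has been studied through stability (Mou et al. 2018; Li, Luo and Qiao 2020) and through mutual information (Xu and Raginsky 2017; Negrea et al. 2019). Wu et al. (2021) obtain both kinds of bound from one estimate. For $n$ examples, gradient norms at most $L$, step sizes $\alpha_t$ and a range of orders $\lambda$, their Theorem 1 states that removing one example changes the output by
$$D_\lambda\le \frac{\lambda L^2}{n^2}\sum_{t=1}^T\alpha_t. \tag{1}$$

For the worst dataset little can be added, since the exact cost of a step is that of the sampled Gaussian mechanism (Mironov, Talwar and Zhang 2019). For a given dataset, per-example analyses replace $L$ by the actual gradient norm of the removed example (Feldman and Zrnic 2021; Thudi et al. 2024). These arguments discard the randomness of the rest of the batch. Yet at common step sizes this randomness is much larger than the injected noise (Brosse, Durmus and Moulines 2018). It is hard to use because it is discrete, and in high dimension it is far from Gaussian.

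In this paper, we show that it can be counted in full. Under the hypotheses of (1), we prove
$$D_\lambda\le\frac{\lambda}{4n^2}\sum_{t=1}^T\kappa_t\,\alpha_t\,\sup_w\ g(w)^\top\big(I+\Sigma_t(w)\big)^{-1}g(w). \tag{2}$$
Here $g$ is the gradient of the removed example, and $\Sigma_t$ is the covariance of the sampling noise in units of the injected noise. The factor $\kappa_t$ depends only on the batch size $b$ and the noise multiplier $\sigma_t$. It is at most $3$ when $\sigma_t^2\ge\max\{10,2\log b\}$. It tends to $1$ when $\sigma_t\to\infty$ with $\sigma_t^2\ge(1+\delta)\log b/(4\pi^2)$, for any fixed $\delta>0$.

The quadratic form, the constant $1/4$ and the threshold $\log b/(4\pi^2)$ are all sharp. Averaging over the removed example gives a generalization bound of order $n^{-1}(b\sum_td_t)^{1/2}$, where the effective dimension $d_t$ is at most $\min\{d,\alpha_tL^2/(2b)\}$.

## 2 Theoretical Framework

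### 2.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be a dataset, and let $S^{-i}$ be $S$ without $z_i$. Let $g(z,w)\in\mathbb R^d$ be measurable with $|g(z,w)|\le L$. Usually $g=\nabla_w\ell$, but it may be a clipped or surrogate gradient. Fix a sampling rate $\tau\in(0,1)$ and put $b=\tau n$. On $U=S$ or $U=S^{-i}$, SGLD runs
$$w_t=w_{t-1}-\frac{\alpha_t}{b}\sum_{j:\,z_j\in U}\xi_{t,j}\,g(z_j,w_{t-1})+\sqrt{2\alpha_t}\,G_t,\qquad t=1,\dots,T.$$
The variables $\xi_{t,j}\sim\mathrm{Bernoulli}(\tau)$, $G_t\sim N(0,I_d)$ and $w_0$ are independent of each other and of the data. The batches are not released. Wu et al. write the normalizer as the batch size, but their proof treats it as the constant $\tau n$, as we do here.

We write $P_U$ for the law of $(w_0,\dots,w_T)$. The Rényi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q(dP/dQ)^\lambda$, and $D_1$ is the Kullback–Leibler divergence. For $S\sim\mathcal D^n$, the expected generalization error is
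$$\mathrm{gen}=\mathbb E\Big[\mathbb E_{z\sim\mathcal D}\,\ell(z,w_T)-\frac1n\sum_i\ell(z_i,w_T)\Big].$$

The noise multiplier is given by $\sigma_t^2=2b^2/(\alpha_tL^2)$. The one-step lemma behind (1) assumes $\sigma_t^2\ge0.53$, which we assume throughout unless stated otherwise. It also assumes
$$\lambda-1\le\tfrac23\sigma_t^2\log\frac1{\lambda\tau(1+\sigma_t^2)}. \tag{A}$$

**Definition 1 (Leverage score).** Put
$$\Sigma_t(U,w)=\frac{(1-\tau)\alpha_t}{2bn}\sum_{z\in U}g(z,w)g(z,w)^\top,$$
$$\Lambda_{t,i}(w)=g(z_i,w)^\top\big(I+\Sigma_t(S^{-i},w)\big)^{-1}g(z_i,w).$$

Sums over a dataset count multiplicity. A step from $w$ has covariance $2\alpha_t(I+\Sigma_t(U,w))$, and $\Lambda_{t,i}(w)\le|g(z_i,w)|^2\le L^2$.

Our bounds use the factors
$$\kappa_0(\sigma,b)=e^{8/\sigma^2}\Big(1+\sqrt{b\sigma}\,e^{14-2\pi^2\sigma^2}\Big)^2,$$
$$\kappa(\sigma,b)=\inf_{\eta}\ e^{(e^\eta-1)/\sigma^2}\Big[\kappa_0(\sigma,b)+\frac5{\sigma^2}\Big(1+\frac b{\sigma^2}\Big)e^{3\eta/2-\sigma^2\eta^2/2}\Big],$$
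where $\eta$ ranges over $\eta\ge\max\{\log3,\ 3/(2\sigma^2)\}$. They have two useful properties.

* **(K1)** If $\sigma^2\ge\max\{10,2\log b\}$, then $\kappa_0\le\kappa\le3$. Indeed, $\eta=\log3$ gives $\kappa\le e^{0.2}(2.23+0.11)$.
* **(K2)** If $\sigma\to\infty$ and $\sigma^2\ge(1+\delta)\log b/(4\pi^2)$ for a fixed $\delta>0$, then $\kappa_0,\kappa\to1$. To see this, take $\eta=10$ and note that $50>4\pi^2$.

### 2.2 Privacy Leakage Analysis

We first analyze one step and then compose. Fix $t$, $i$ and $w_{t-1}=w$, and write $\sigma=\sigma_t$ and $\mu=1/\sigma$. Put
$$u_j=-\frac{\sqrt{\alpha_t/2}}{b}\,g(z_j,w),\qquad v=u_i,$$
so that all these vectors have norm at most $\mu$. In the one-step analysis, sums run over $j\ne i$.

On $S^{-i}$, the rescaled increment $(w_t-w)/\sqrt{2\alpha_t}$ is
$$Y=G+\sum_j\xi_ju_j.$$
Let $Q$ and $Q_v$ be the laws of $Y$ and $Y+v$. On $S$, the increment has law $P=(1-\tau)Q+\tau Q_v$. Define
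$$\Sigma=\tau(1-\tau)\sum_ju_ju_j^\top=\Sigma_t(S^{-i},w),\qquad q=v^\top(I+\Sigma)^{-1}v.$$
Then
$$\frac{\tau^2q}2=\frac{\alpha_t\Lambda_{t,i}(w)}{4n^2}. \tag{3}$$

Let $\mathcal E_x=e^{\langle x,G\rangle-|x|^2/2}$, so that $\mathbb E\,\mathcal E_x\mathcal E_y=e^{\langle x,y\rangle}$. For bounded measurable $\phi$, write $\|\phi\|^2=\mathbb E\phi(G)^2$ and
$$\hat\phi(x)=\mathbb E\phi(G+x)=\mathbb E[\phi(G)\mathcal E_x].$$
The likelihood ratio $r=dQ_v/dQ$ satisfies $r(Y)=\mathbb E[\mathcal E_v\mid Y]$. We set $\chi^2=\mathbb E_Q(r-1)^2$ and $\partial_u=\langle u,\nabla\rangle$.

**Lemma 1 (Derivatives of a Gaussian average).** For all $x,u\in\mathbb R^d$ and $k\ge0$,
$$|\partial_u^k\hat\phi(x)|\le\|\phi\|\,|u|^k\sqrt{k!}\;e^{|x|^2/2+\sqrt k|x|},\qquad|\nabla\hat\phi(x)|\le\|\phi\|\,e^{|x|^2}.$$

**Proof.** Differentiate under the expectation and apply Cauchy–Schwarz. This bounds $|\partial_u^k\hat\phi(x)|^2$ by $\|\phi\|^2$ times
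$$\partial_s^k\partial_{s'}^k\,e^{\langle x+su,\,x+s'u\rangle}\Big|_{s=s'=0}
=k!^2e^{|x|^2}\sum_{l=0}^k\frac{\langle x,u\rangle^{2l}|u|^{2(k-l)}}{l!^2(k-l)!}
\le k!\,|u|^{2k}e^{|x|^2}\sum_{l=0}^k\binom kl\frac{|x|^{2l}}{l!}.$$
The last sum is at most $\sum_l(\sqrt k|x|)^{2l}/l!^2\le e^{2\sqrt k|x|}$. For $k=1$ it equals $1+|x|^2\le e^{|x|^2}$. ∎

The next lemma is the core of the paper. If $Y$ were Gaussian with the same covariance, $\chi^2$ would equal $e^q-1$.

**Lemma 2 (Sampling noise hides a shift).** $\chi^2\le\kappa_0(\sigma,b)\,q$.

**Proof.** Let $f$ be bounded and measurable with $\mathbb Ef(Y)^2\le1$, and put $F(x)=\mathbb Ef(Y+x)$. We have $F(v)-F(0)=\mathbb E_Q[(r-1)f]$. By duality in $L^2(Q)$, it suffices to show that $|F(v)-F(0)|\le\sqrt{\kappa_0q}$.

*Step 1: sampling controls finite differences.* Define
$$f_0(x)=\mathbb Ef\Big(x+\sum_l\xi_lu_l\Big),\qquad
f_j(x)=\mathbb E\Big[f\Big(x+u_j+\sum_{l\ne j}\xi_lu_l\Big)-f\Big(x+\sum_{l\ne j}\xi_lu_l\Big)\Big].$$
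The variables $f_0(G)$ and $(\xi_j-\tau)f_j(G)$ are the projections of $f(Y)$ onto the mutually orthogonal spaces $\{\phi(G)\}$ and $\{(\xi_j-\tau)\phi(G)\}$. Bessel's inequality gives
$$\|f_0\|^2+\tau(1-\tau)\sum_j\|f_j\|^2\le1. \tag{4}$$
Moreover $F=\hat f_0$, and conditioning on $\xi_j$ gives
$$F(x+u_j)-F(x)=(1-\tau)\hat f_j(x)+\tau\hat f_j(x+u_j). \tag{5}$$

*Step 2: finite differences control derivatives.* We use the midpoint Euler–Maclaurin formula (DLMF, §§24.8 and 24.17). For smooth $H$ and $K\ge2$,
$$\Big|H'(0)-\sum_{k=0}^Kc_k\big(H^{(k)}(\tfrac12)-H^{(k)}(-\tfrac12)\big)\Big|\le\frac{2\zeta(K)}{(2\pi)^K}\sup_{|s|\le1/2}|H^{(K+1)}(s)|. \tag{6}$$
Here $c_k=B_k(1/2)/k!$, with $B_k$ the Bernoulli polynomial. Thus $c_0=1$, $c_k=0$ for odd $k$, and $|c_k|\le2(2\pi)^{-k}$.

Fix $|x|\le\mu$ and apply (6) with
$$H(s)=F(x+su_j),\qquad N=4\pi^2\sigma^2,\qquad K=\lfloor N\rfloor-1\ge19.$$
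Every evaluation point has norm at most $3\mu/2$. By (5) at $x-u_j/2$ and Lemma 1, the sum in (6) has absolute value at most
$$\|f_j\|\,e^{9\mu^2/8}\Big[1+2\sum_{2\le k\le K,\ k\text{ even}}\sqrt{k!/N^k}\;e^{3\mu\sqrt k/2}\Big].$$

For $2\le k\le N$, the inequality $k!\le e\sqrt k(k/e)^k$ gives $\sqrt{k!/N^k}\le\sqrt e\,k^{5/4}e^{-k/2}/N$. Also $3\mu\sqrt k/2\le9\mu^2/4+k/4$. Using $k^{1/4}\le3/2+k/32$ and summing, we find $\sum_{k\text{ even}}k^{5/4}e^{-k/4}<14$. The bracket is therefore at most
$$1+\frac{28\sqrt e}{4\pi^2}\mu^2e^{9\mu^2/4}\le1+1.2\,\mu^2e^{9\mu^2/4}\le e^{23\mu^2/8}.$$
The last step compares Taylor coefficients, using $1.2\,k(9/4)^{k-1}\le(23/8)^k$. So the sum in (6) is at most $e^{4\mu^2}\|f_j\|$ in absolute value.

For the remainder, apply Lemma 1 to $f_0$. We have $2\zeta(K)\le2.1$ and $3\mu\sqrt{K+1}/2\le3\pi$. Since $N-1<K+1\le N$, we also have $(K+1)!/N^{K+1}\le e^2\sqrt Ne^{-N}$. The right side of (6) is thus at most
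$$2.1\,(2\pi)^{3/2}e^{1+3\pi}\sqrt\sigma\,e^{-2\pi^2\sigma^2}e^{9\mu^2/8}\|f_0\|\le e^{4\mu^2}\varepsilon,\qquad\varepsilon:=\sqrt\sigma\,e^{14-2\pi^2\sigma^2}.$$
Altogether,
$$|\langle u_j,\nabla F(x)\rangle|\le e^{4\mu^2}(\|f_j\|+\varepsilon). \tag{7}$$

*Step 3: summing over the examples.* Lemma 1 also gives $|\nabla F(x)|\le e^{4\mu^2}\|f_0\|$. Combine this with (7), (4), the Euclidean triangle inequality and $\tau(1-\tau)(n-1)\le b$. For all $|x|\le\mu$,
$$\big|(I+\Sigma)^{1/2}\nabla F(x)\big|\le e^{4\mu^2}\Big(\|f_0\|^2+\tau(1-\tau)\sum_j(\|f_j\|+\varepsilon)^2\Big)^{1/2}\le e^{4\mu^2}(1+\sqrt b\,\varepsilon)=\sqrt{\kappa_0}.$$
Hence $|F(v)-F(0)|\le\int_0^1|\langle v,\nabla F(sv)\rangle|\,ds\le\sqrt{\kappa_0q}$. ∎

**Lemma 3 (Leakage of one step).** We have
$$D_1(P\|Q)\le\frac{\kappa_0(\sigma,b)}{1-\tau}\cdot\frac{\tau^2q}2.$$
If $\lambda>1$ satisfies (A), then
$$\max\{D_\lambda(P\|Q),D_\lambda(Q\|P)\}\le\kappa(\sigma,b)\,\frac{\lambda\tau^2q}2.$$

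**Proof.** Put $p(x)=1-\tau+\tau x$, so that $dP/dQ=p(r)$. Since $\mathbb E_Qr=1$, any $\psi$ with $\psi''\le M$ on $[0,\infty)$ satisfies
$$\mathbb E_Q\psi(r)\le\psi(1)+M\chi^2/2. \tag{8}$$
For $\psi=p\log p$ we may take $M=\tau^2/(1-\tau)$. Lemma 2 then gives the first claim.

Condition (A) implies $\lambda\tau\le1/(1+\sigma^2)$. Hence $(1-\tau)^{-2\lambda}\le(1-\lambda\tau)^{-2}\le e^{2\mu^2}$. For $\psi=p^{1-\lambda}$, and for $\psi=p^\lambda$ with $\lambda\le2$, we may therefore take $M=\lambda(\lambda-1)\tau^2e^{2\mu^2}$. Since $\log(1+y)\le y$ and $e^{2\mu^2}\kappa_0\le\kappa$, this settles $D_\lambda(Q\|P)$, and also $D_\lambda(P\|Q)$ for $\lambda\le2$.

Now let $\psi=p^\lambda$ with $\lambda>2$. We may assume $s=|v|>0$. Fix an admissible $\eta$ and put
$$R=1+\frac{e^\eta-1}{\lambda\tau\sigma^2},\qquad h=\log R.$$
By (A), we have $h\ge\eta>1$ and $\lambda-1\le\frac23\sigma^2h$. Also
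$$\psi''(R)\le\lambda(\lambda-1)\tau^2e^{(e^\eta-1)/\sigma^2}.$$
Let $\Psi$ vanish on $[0,R]$, and let $\Psi(x)=\int_R^x(x-y)\psi''(y)\,dy$ for $x>R$. Then $\Psi$ is convex and $C^1$, and $(\psi-\Psi)''\le\psi''(R)$ away from $R$. By (8) and conditional Jensen,
$$\mathbb E_Q\psi(r)\le1+\tfrac12\psi''(R)\chi^2+\mathbb E\Psi(\mathcal E_v). \tag{9}$$

For $y\ge0$ we have $\psi''(Re^y)\le\psi''(R)e^{(\lambda-2)y}$ and $e^y-1\le ye^y$. Therefore
$$\Psi(Re^y)\le\tfrac12\psi''(R)R^2y^2e^{\lambda y}.$$
Put $m=1+h/s^2$. Then $m-\lambda\ge h/(3s^2)$, so
$$y^2e^{\lambda y}\le\frac{4e^{my}}{e^2(m-\lambda)^2}\le5s^4e^{my}.$$
Since $\mathbb E\mathcal E_v^m=e^{mh/2}$, it follows that
$$\mathbb E\Psi(\mathcal E_v)\le\tfrac12\psi''(R)\,5s^4e^{3h/2-h^2/(2s^2)}\le\tfrac12\psi''(R)\,5s^4e^{3\eta/2-\sigma^2\eta^2/2}.$$
The second inequality uses $s\le1/\sigma$ and $h\ge\eta\ge3/(2\sigma^2)$.

Finally, $\|\Sigma\|_{\rm op}\le b\mu^2$ gives $s^4\le\mu^2(1+b\mu^2)q$. Insert these estimates and Lemma 2 into (9), take logarithms, and take the infimum over $\eta$. ∎

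Composing the steps gives the main result.

**Theorem 1.** Let $\lambda>1$ satisfy (A) at every step. For every dimension, dataset $S$ and index $i$,
$$\max\{D_\lambda(P_S\|P_{S^{-i}}),\,D_\lambda(P_{S^{-i}}\|P_S)\}\le\frac\lambda{4n^2}\sum_{t=1}^T\kappa(\sigma_t,b)\,\alpha_t\,\sup_w\Lambda_{t,i}(w).$$
The same bound holds for the laws of $w_T$.

**Proof.** Let $\epsilon_t$ be the $t$-th term on the right, including the prefactor. By Lemma 3 and (3), the two transition densities $k_t,k_t'$, taken in either order, satisfy
$$\int k_t(y\mid w)^\lambda k'_t(y\mid w)^{1-\lambda}\,dy\le e^{(\lambda-1)\epsilon_t}\quad\text{for all }w.$$
Integrate out $w_T,\dots,w_1$ in turn, as in the composition theorem of Mironov (2017). The claim for $w_T$ follows by data processing. ∎

Under the condition in (K1), this bound is at most three quarters of (1), even with no gain from $\Sigma_t$. A step with large $\kappa$ may instead be charged its cost in (1), so the combined bound is never worse than (1).

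We next show that the leverage score is the right quantity.

**Lemma 4 (Lower bound).** For all $\lambda\ge1$ and $T\ge1$, the $T$-fold convolutions satisfy
$$D_\lambda(P^{*T}\|Q^{*T})\ge e^{-\lambda\tau/\sigma^2}\,T\,\frac{\lambda\tau^2q}2.$$

**Proof.** Put $c=e^{-\lambda\tau/\sigma^2}$ and $\theta=c\tau(I+\Sigma)^{-1}v$. Let $\Theta(y)=\langle\theta,y-\mathbb EY\rangle$ and $\varphi(s)=\log\mathbb E_Qe^{s\Theta}$.

A Bernoulli$(\tau)$ variable tilted by $e^{a\xi}$ has variance at most $\tau(1-\tau)e^{|a|}$. Since $|\langle\theta,u_j\rangle|\le\tau/\sigma^2$,
$$\varphi''(s)\le c^{-1}\theta^\top(I+\Sigma)\theta=c\tau^2q\qquad(0\le s\le\lambda).$$
Thus $(\varphi(s)/s)'=s^{-2}\int_0^sy\varphi''(y)\,dy\le c\tau^2q/2$.

For $\lambda>1$, apply Hölder's inequality, and then Jensen's inequality to the independent extra summand in $P$:
$$\frac{D_\lambda(P\|Q)}\lambda\ge\frac{\log\mathbb E_Pe^{(\lambda-1)\Theta}}{\lambda-1}-\frac{\varphi(\lambda)}\lambda\ge\tau\langle\theta,v\rangle+\frac{\varphi(\lambda-1)}{\lambda-1}-\frac{\varphi(\lambda)}\lambda\ge\frac{c\tau^2q}2.$$
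For $\lambda=1$, use the Donsker–Varadhan inequality $D_1(P\|Q)\ge\mathbb E_P\Theta-\varphi(1)$. For $T$-fold convolutions, each mean and each logarithmic moment generating function is multiplied by $T$. ∎

**Theorem 2 (Sharpness).**

(a) For every $g$, $S$ and $i$, with expectations under $P_S$,
$$\sum_te^{-\tau/\sigma_t^2}\,\frac{\alpha_t\mathbb E\Lambda_{t,i}(w_{t-1})}{4n^2}\le D_1(P_S\|P_{S^{-i}})\le\sum_t\frac{\kappa_0(\sigma_t,b)}{1-\tau}\,\frac{\alpha_t\mathbb E\Lambda_{t,i}(w_{t-1})}{4n^2}.$$

(b) Suppose $g$ does not depend on $w$, the step size is a constant $\alpha$, and $w_0$ is fixed. For every $S$, $i$ and $\lambda\ge1$, the last iterates on $S$ and $S^{-i}$ satisfy
$$D_\lambda\ge e^{-\lambda\tau/\sigma^2}\,\frac{\lambda T\alpha\Lambda_{1,i}}{4n^2}.$$

(c) Let $d=T=1$, $n\ge2$, $\tau\le1/2$, and fix $w_0$. There is a dataset with linear losses for which, for all $\lambda\ge1$,
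$$D_\lambda(P_S\|P_{S^{-i}})\ge4b\,e^{-4\pi^2\sigma_1^2}\cdot\frac{\alpha_1\Lambda_{1,i}}{4n^2}.$$

**Proof.** Part (a) follows from the chain rule for $D_1$, Lemmas 3 and 4, and (3). In (b) the increments are independent and identically distributed, so Lemma 4 applies to $w_T-w_0$.

For (c), give $z_i$ the gradient $L/2$ and every other example the gradient $L$. Then $u_j=-1/\sigma$ and $v=-1/(2\sigma)$. The function $\cos(2\pi\sigma y)$ has mean $e^{-2\pi^2\sigma^2}$ under $Q$ and the opposite mean under $Q_v$. Hence $\mathrm{TV}(P,Q)\ge\tau e^{-2\pi^2\sigma^2}$, and Pinsker's inequality gives
$$D_\lambda\ge D_1\ge2\tau^2e^{-4\pi^2\sigma^2}.$$
On the other hand, $q\le1/(4\tau(1-\tau)(n-1))\le1/b$. Now use (3). ∎

In the regime (K2) with $\tau\to0$, part (a) determines the Kullback–Leibler leakage of the trajectory up to a factor $1+o(1)$, for every loss and dataset. Part (b) shows that Theorem 1 is asymptotically attained even by the last iterate. By part (c), for fixed $\lambda$ no bounded factor can replace $\kappa$ when $b\to\infty$ with $\sigma^2\le(1-\delta)\log b/(4\pi^2)$. Condition (A) holds in that example once $n$ is large.

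Below the threshold, Step 1 of Lemma 2 still gives a gain.

**Proposition 1 (All step sizes).** Let $k(x,y)=e^{\langle x,y\rangle}-1$. Put $\mathbf K=(k(u_j,u_l))_{j,l\ne i}$ and $\mathbf k=(k(u_j,v))_{j\ne i}$. Let $\Omega$ be diagonal with entries $\omega_j=\tau(1-\tau)/(1+\tau^2k(u_j,u_j))$. With no condition on $\sigma$,
$$D_2(P\|Q)\le\log\Big(1+\tau^2\big[e^{|v|^2}-1-\mathbf k^\top(\mathbf K+\Omega^{-1})^{-1}\mathbf k\big]\Big).$$

Without the subtracted term, which is nonnegative, the right side is the exact value for the sampled Gaussian mechanism.

**Proof.** Work in $L^2(N(0,I_d))$ and put $\phi_u=\mathcal E_u-1$. Then $\langle\phi_x,\phi_y\rangle=k(x,y)$ and $F(u)-F(0)=\langle f_0,\phi_u\rangle$. Equation (5) at $x=0$ reads $\langle f_0,\phi_{u_j}\rangle=\langle f_j,1+\tau\phi_{u_j}\rangle$. By Cauchy–Schwarz and (4),
$$\langle f_0,Af_0\rangle\le1,\qquad A=I+\sum_j\omega_j\,\phi_{u_j}\otimes\phi_{u_j}.$$
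Duality gives $\chi^2\le\langle\phi_v,A^{-1}\phi_v\rangle$, which equals the bracket by the Woodbury identity. Finally, $D_2(P\|Q)=\log(1+\tau^2\chi^2)$. ∎

### 2.3 Stability-based Theory

One example may have high leverage, but the scores sum to a trace. This gives a bound on average stability for every dataset. Define
$$d_t(S)=\mathbb E_{P_S}\,\mathrm{tr}\big[\Sigma_t(I+\Sigma_t)^{-1}\big],\qquad\Sigma_t=\Sigma_t(S,w_{t-1}),$$
$$\Gamma(S)=\sum_{t=1}^T(1+\sigma_t^{-2})\,\kappa_0(\sigma_t,b)\,d_t(S).$$
If the gradients at each $w$ span a subspace of dimension at most $\rho\le d$, then
$$d_t(S)\le\min\Big\{\rho,\ \frac{(1-\tau)\alpha_tL^2}{2b}\Big\}. \tag{10}$$
The subspace may vary with $w$.

**Theorem 3.** For every dataset,
$$\frac1n\sum_{i=1}^nD_1(P_S\|P_{S^{-i}})\le\frac{b\,\Gamma(S)}{2(n-b)^2}.$$

**Proof.** One example contributes a matrix of norm at most $\sigma_t^{-2}$ to $\Sigma_t(S,w)$. Hence
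$$I+\Sigma_t(S,w)\preceq(1+\sigma_t^{-2})\big(I+\Sigma_t(S^{-i},w)\big).$$
Inverting and summing over $i$ gives
$$\sum_i\alpha_t\Lambda_{t,i}(w)\le(1+\sigma_t^{-2})\frac{2bn}{1-\tau}\,\mathrm{tr}\big[\Sigma_t(S,w)(I+\Sigma_t(S,w))^{-1}\big].$$
Insert this into the upper bound of Theorem 2(a) and use $n(1-\tau)=n-b$. ∎

### 2.4 Information-based Theory

We use the following result of Xu and Raginsky (2017). If $\ell(z,w)$ is $\nu$-subgaussian under $z\sim\mathcal D$ for every $w$, then $|\mathrm{gen}|\le\sqrt{2\nu^2I(S;w_T)/n}$. A loss with values in $[0,C]$ has $\nu=C/2$.

**Theorem 4.** Let $S\sim\mathcal D^n$ and $W=(w_0,\dots,w_T)$. For such a loss,
$$I(S;W)\le\frac{nb\,\mathbb E\Gamma(S)}{2(n-b)^2},\qquad|\mathrm{gen}|\le\frac{\nu}{n-b}\sqrt{b\,\mathbb E\Gamma(S)}.$$

**Proof.** We pass from average stability to mutual information as Feldman and Steinke (2018) do. By independence of the examples,
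$$I(S;W)=\sum_iI(z_i;W\mid z_{<i})\le\sum_iI(z_i;W\mid S^{-i})\le\sum_i\mathbb E\,D_1(P_S\|P_{S^{-i}}).$$
The last step holds because, among laws depending only on $S^{-i}$, the conditional law of $W$ given $S^{-i}$ minimizes the expected divergence. Now apply Theorem 3 and the cited result. ∎

By (10), in the regime (K2) with $\tau\to0$,
$$|\mathrm{gen}|\le(1+o(1))\,\frac\nu n\Big(\sum_t\min\{\alpha_tL^2/2,\ b\rho\}\Big)^{1/2}.$$
The corresponding bound of Wu et al. is $\frac\nu n(\sum_t2\alpha_tL^2)^{1/2}$.

### 2.5 Discussion on Our Results

**Leakage saturates as the step size grows.** In (1), the cost of a step is proportional to $\alpha_t$. In Theorem 3, an eigenvalue $x$ of $\Sigma_t$ contributes only $x/(1+x)$. Once sampling noise dominates in a direction, a larger step reveals almost nothing more in that direction. This lasts until the injected noise is too weak to blur the discreteness of the batch.

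**What is not improved.** If all other gradients vanish, the leverage score can equal $L^2$. Theorem 2(b) then shows that the order of (1) is optimal for the worst example of the worst dataset. Our bounds still grow with $T$, and the numerical constants in $\kappa$ are crude. The lower bounds concern leakage, and we do not claim that Theorem 4 is tight for the generalization error.

### 2.6 Comparisons with Previous Works

Exact accounting for the sampled Gaussian mechanism (Mironov, Talwar and Zhang 2019; Zhu and Wang 2019) already yields the asymptotic constant $1/4$ with $L^2$. Per-example accounting (Feldman and Zrnic 2021; Thudi et al. 2024) works with $|g|^2$. The new ingredient in (2) is the matrix $(I+\Sigma_t)^{-1}$. Section 4 shows that its gain is unbounded.

The generalization bounds of Li, Luo and Qiao (2020), Negrea et al. (2019) and Banerjee et al. (2022) use squared norms of gradients or of gradient differences, and do not saturate. Dong et al. (2023) use the full gradient covariance, through terms of the form $\log\det(I+\Sigma_t)$. The information bound in Theorem 4 replaces $\log(1+x)$ by the smaller $x/(1+x)$ and carries the subsampling factor of about $b/n$.

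The idea that sampling noise protects examples is not new. Hyland and Tople (2019) study it empirically. Leemann, Pawelczyk and Kasneci (2023) and Azize and Basu (2025) obtain Mahalanobis-type scores for membership inference through Gaussian approximations, with randomly drawn data. Wang (2019) relates per-instance privacy of ridge regression to leverage scores. Blanc (2023) shows that subsampling alone gives generalization for queries with few possible outputs. To our knowledge, Theorem 1 is the first finite-sample, dimension-free Rényi bound that counts the full sampling covariance for an arbitrary fixed dataset.

Two ingredients have classical relatives. Projections such as (4) are standard in central limit theorems for Fisher information (Johnson and Barron 2004). The scale $e^{-2\pi^2\sigma^2}$ is that of Gaussian smoothing of lattices (Micciancio and Regev 2007).

## 3 Related Work

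**Sampling noise in SGLD.** Welling and Teh (2011) distinguish a phase dominated by gradient noise from one dominated by injected noise. Brosse, Durmus and Moulines (2018) show that at the usual step sizes SGLD behaves like SGD. Our gain arises where gradient noise dominates.

**Time-uniform bounds.** Growth in $T$ can be removed under further assumptions. Examples are smooth convex losses on a bounded domain (Altschuler and Talwar 2022), smooth dissipative losses (Futami and Fujisawa 2023), and a Gibbs stationary law (Harel et al. 2025). We assume none of these, and those results are not comparable with ours.

**Other sampling schemes.** Feldman and Shenfeld (2025) and Dong and Özgür (2026) study alternatives to Poisson sampling under worst-case differential privacy. We keep Poisson sampling and use the randomness of the other examples.

## 4 Worked Examples

**A non-convex regression loss.** Let $\ell((x,y),w)=|y-\varphi(\langle x,w\rangle)|$, with $0<c\le\varphi'\le1$ and $|x|\le L$. At a kink, take either one-sided gradient. Then $g=ax$ with $c\le|a|\le1$. If $M=\sum_{j\ne i}x_jx_j^\top$ is invertible, then for every $w$,
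$$\alpha_t\Lambda_{t,i}(w)\le\frac{2bn}{(1-\tau)c^2}\,x_i^\top M^{-1}x_i.$$
Under (A) and the condition in (K1), Theorem 1 gives
$$D_\lambda\le\frac{3\lambda\tau T}{2(1-\tau)c^2}\,x_i^\top M^{-1}x_i.$$
Take $c$ fixed, $\tau\le1/2$, and an example with $x_i^\top M^{-1}x_i=O(d/n)$. The bound is then $O(\lambda Tbd/n^2)$. At $\sigma_t^2=2\log b$, bound (1) equals $\lambda Tb^2/(n^2\log b)$. The gain is at least of order $b/(d\log b)$. The same gain holds over gradient-norm accounting when $|x_i|$ is of order $L$.

**Posterior sampling.** Here the per-example gradient is scaled by $n$, so $L\asymp n$, and a standard step size is $\alpha_t\asymp1/n$. A prior adds a data-independent drift, which changes none of the proofs. Take $b=n^{2/3}$, so that $\sigma_t^2\asymp n^{1/3}$ and $\kappa_0\to1$. For a bounded evaluation loss, the bound of Wu et al. has order $\sqrt{T/n}$. If the effective dimension is at most $\rho$, Theorem 4 gives $O(\sqrt{\rho T}/n^{2/3})$. The guarantee then extends from $T\ll n$ to $T\ll n^{4/3}/\rho$.

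## 5 Conclusion

Above the sharp threshold $\sigma^2=\log b/(4\pi^2)$, the leakage of an SGLD step is asymptotically what it would be if the mini-batch noise were Gaussian. The squared gradient bound in the theorem of Wu et al. can therefore be replaced by a leverage score. The generalization bound improves accordingly, from a sum of step sizes to a sum of effective dimensions.
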